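# A short proof of the PAC bound for inverse reinforcement learning in continuous spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the recovery of a cost function from expert behavior in a discounted Markov decision process with continuous states and actions. Kamoutsi, Schmitt-Förster, Sutter, Cevher and Lygeros showed that a linear program with randomly sampled constraints returns, with high probability, a cost for which the expert is nearly optimal. Their proof rests on the Campi–Garatti theorem of scenario optimization. We prove their theorem with the same sample size, using only Helly's theorem, a count of monomials and the law of large numbers. Degenerate programs need no separate treatment. We then apply the argument to the case where the expert and the dynamics are known only through samples.

## 1 Introduction

Reinforcement learning starts from a cost and looks for a good policy. Inverse reinforcement learning (IRL) starts from an expert policy and looks for a cost that explains it [11]. In continuous spaces, such costs are described by one linear inequality for each state-action pair. Kamoutsi et al. [8] restrict the unknowns to finitely many features and impose the inequality at $N$ random pairs. Their central result, the scenario program guarantee [8, Theorem 4.1], says how large $N$ must be for the solution to nearly satisfy all the inequalities.

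The difficulty is that the solution depends on the sample. A union bound over a net loses logarithmic factors and does not give the stated sample size. In [8], this difficulty is handled by citing Campi and Garatti [6].

**Contributions.** We give a self-contained proof of [8, Theorem 4.1] at full strength. The idea is to draw $M$ candidates for each of the $N$ constraints, so that a sample becomes a point of the grid $\{1,\dots,M\}^N$. To every bad grid point we attach a product of linear factors. Comparing optimizers shows that these polynomials are linearly independent. The number of monomials available to them, divided by $M^N$, is a binomial tail, and this tail defines the sample size in [8].

The argument needs no nondegeneracy condition, perturbation, moment problem or Slater point. It also allows the samples to have different laws. In Section 3.2 we use it to prove a sample-based guarantee with explicit constants.

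**Related literature.** The proof in [8] has two parts. The theorem of [6] bounds the probability of the set of violated constraints. A Lipschitz argument from [10], see also [9], then bounds the size of the violation. We keep the second idea and replace the first part. The use of Helly's theorem for sampled programs is due to Calafiore and Campi [3].

The proof in [6] solves a moment problem for fully supported programs and reaches general programs by further approximation arguments. Calafiore [4, Theorem 4.1 and Corollary 4.6] gives a concise form of the moment method. It combines exchangeability, the Hausdorff moment theorem and padding by auxiliary random marks. It requires a unique minimal subsample that determines the solution, which the hypotheses of [8] do not ensure.

The closest work is Calafiore [5, Theorem 1]. It bounds the risk of ordered decision rules, degenerate or not, by a binomial tail with one more term than in [6]. The sample size in [8] already contains this term. Our Proposition 3.1 follows from that theorem and Helly's, so its inequality is not new. Calafiore also takes a limit of finite populations, starting from a separate sharp theorem on sampling without replacement [5, Theorem A.1]. We give each constraint its own population, so that the finite step takes place on a product grid and needs only elementary polynomials. Our comparison with [5] concerns this outline, and we make no claim about the details of its appendix.

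Proving linear independence by triangular evaluation is a standard device [2]. Alon and Kalai [1] used a related rank argument for the upper bound theorem on polytopes. Our space of monomials is the one used by Hanneke, Meng, Moran and Shaeiri [7] for their Sauer lemma over finite alphabets.

**Basic definitions and notations.** We write $[M]=\{1,\dots,M\}$ and $\langle\mu,f\rangle=\int f\,\mathrm d\mu$. The Lipschitz functions on a compact metric space $X$ form the space $\operatorname{Lip}(X)$, and $|f|_{\mathrm L}$ is the least Lipschitz constant of $f$. The open ball of radius $r$ about $x$ is $B_r(x)$. Put

$$
\Phi(N,d,p)=\sum_{k=0}^{d}\binom Nk p^k(1-p)^{N-k},
\qquad
\mathrm N(d,p,\delta)=\min\{N:\Phi(N,d,p)\le\delta\}.
$$

Since $\Phi$ is the probability of at most $d$ successes in $N$ trials, it is nonincreasing in $N$ and in $p$.

We use *Helly's theorem* in the following form: if finitely many convex subsets of $\mathbb R^d$ have empty intersection, then some subfamily of at most $d+1$ of them has empty intersection.

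## 2 Markov decision processes and inverse feasibility

**The control model.** Consider a Markov decision process with state space $\mathcal X$, action space $\mathcal A$, transition kernel $\mathsf P$, discount factor $\gamma\in(0,1)$ and initial law $\nu_0$. We write $\lambda=(x,a)$ for a point of $\Lambda=\mathcal X\times\mathcal A$ and use the distance $\|x-x'\|_2+\|a-a'\|_2$. Put

$$
\mathsf Pu(\lambda)=\int u(y)\,\mathsf P(\mathrm dy\mid\lambda),
\qquad
T_\gamma^*u(\lambda)=u(x)-\gamma\,\mathsf Pu(\lambda).
$$

**Assumption 2.1 (Lipschitz model).** The sets $\mathcal X$ and $\mathcal A$ are compact and lie in Euclidean spaces. There is $L_{\mathsf P}>0$ with $|\mathsf Pu|_{\mathrm L}\le L_{\mathsf P}|u|_{\mathrm L}$ for all $u\in\operatorname{Lip}(\mathcal X)$.

**Occupancy measures.** A policy $\pi$ has occupancy measure $\mu^\pi(E)=\sum_{t\ge0}\gamma^t\Pr^\pi[(x_t,a_t)\in E]$, of total mass $1/(1-\gamma)$. Its expected discounted cost is $\langle\mu^\pi,c\rangle$. A telescoping sum gives

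$$
\langle\mu^\pi,T_\gamma^*u\rangle=\langle\nu_0,u\rangle. \tag{2.1}
$$

We write $\mu^{\mathrm E}$ for the occupancy measure of the expert policy $\pi_{\mathrm E}$.

**Definition 2.1** ([8, Definition 3.2]). For $\varepsilon\ge0$, the set $\mathcal C^\varepsilon(\pi_{\mathrm E})$ consists of those $c\in\operatorname{Lip}(\Lambda)$ for which some $u\in\operatorname{Lip}(\mathcal X)$ satisfies

$$
\langle\mu^{\mathrm E},c-T_\gamma^*u\rangle\le\varepsilon
\qquad\text{and}\qquad
c-T_\gamma^*u\ge-\varepsilon\ \text{ on }\Lambda .
$$

For such a cost the expert is nearly optimal. Indeed, by (2.1), every policy $\pi$ satisfies

$$
\langle\mu^{\mathrm E}-\mu^\pi,c\rangle
=\langle\mu^{\mathrm E}-\mu^\pi,c-T_\gamma^*u\rangle
\le\varepsilon+\frac{\varepsilon}{1-\gamma}.
$$

## 3 Recovering a nearly optimal cost function

### 3.1 Known dynamics and expert policy

Fix $\theta>0$. Let $c_1,\dots,c_{n_c}$ be features on $\Lambda$ with Lipschitz constant $L_c$, and let $u_1,\dots,u_{n_u}$ be features on $\mathcal X$ with Lipschitz constant $L_u$, where $L_c,L_u>0$. Put $d=n_c+n_u+1$. To $z=(\alpha,\beta,\varepsilon)\in\mathbb R^d$ we associate

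$$
c_z=\sum_i\alpha_ic_i,\qquad u_z=\sum_j\beta_ju_j,\qquad r_z=c_z-T_\gamma^*u_z .
$$

The constraints that do not depend on the sample define the convex set

$$
Z=\Big\{z:\ \|\alpha\|_1\le\theta,\ \ \|\beta\|_1\le\theta,\ \ \varepsilon\ge0,\ \ \langle\mu^{\mathrm E},r_z\rangle\le\varepsilon,\ \ \int_\Lambda r_z(\lambda)\,\mathrm d\lambda=1\Big\}.
$$

Given independent samples $\lambda_1,\dots,\lambda_N$ from a law $\mathbb P$ on $\Lambda$, the sampled inverse program of [8] is

$$
\min_{z\in Z}\ \varepsilon\quad\text{subject to}\quad r_z(\lambda_i)\ge-\varepsilon\quad\text{for all }i\in[N].
\tag{SIP}
$$

**Assumption 3.1 (Sampling law).** For some strictly increasing $g:\mathbb R_+\to[0,1]$, every ball in $\Lambda$ of radius $r>0$ has $\mathbb P$-measure greater than $g(r)$.

**Assumption 3.2 (Optimizer).** For every sample, the program has a uniquely defined optimizer $\tilde z=(\tilde\alpha,\tilde\beta,\tilde\varepsilon)$, and this optimizer is a Borel function of the sample.

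As usual, "uniquely defined" means that the solution is unique, or becomes unique after minimizing fixed convex functions $\varphi_1,\dots,\varphi_b$ in turn over the solution set. This includes the minimum-norm rule suggested in [8].

**Theorem 3.1 (Scenario program guarantee).** *Let Assumptions 2.1, 3.1 and 3.2 hold. Let $\eta>0$, $\delta\in(0,1)$ and*

$$
L\ge L_0:=\theta\big(L_c+(1+\gamma L_{\mathsf P})L_u\big).
$$

*If $N\ge\mathrm N(d,g(\eta/L),\delta)$, then $c_{\tilde z}\in\mathcal C^{\tilde\varepsilon+\eta}(\pi_{\mathrm E})$ with probability at least $1-\delta$.*

Theorem 4.1 of [8] is the case $L=\theta\sqrt{n_c}\,L_c+\theta\sqrt{n_u}\,(L_uL_{\mathsf P}+L_u)$. It also assumes $u_1\equiv1$ and a lower bound on $\theta$, in order to obtain a feasible point and a Slater point. Feasibility is part of Assumption 3.2, so we do not need these conditions.

Write $z\prec z'$ if the list $(\varepsilon,\varphi_1(z),\dots,\varphi_b(z),\alpha,\beta)$ is lexicographically smaller than the corresponding list for $z'$. This is a total order on $\mathbb R^d$, and $\tilde z$ is the least feasible point. Each set $\{z:z\prec z'\}$ is convex, because the entries of the list are convex functions and the lexicographically negative vectors form a convex cone. These are the only properties of the order that we need.

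**Proposition 3.1 (Violation probability).** *Let $Z\subseteq\mathbb R^d$ be convex. Let $\xi_1,\dots,\xi_N$ be independent with law $\mathbb Q$, and let each scenario $\xi$ define a convex set $F(\xi)\subseteq\mathbb R^d$, with $\{(z,\xi):z\in F(\xi)\}$ measurable. Suppose that $Z\cap\bigcap_iF(\xi_i)$ always has a $\prec$-least point $\tilde z(\xi_1,\dots,\xi_N)$, measurable in the sample. Put $V(z)=\mathbb Q\{\xi:z\notin F(\xi)\}$. Then, for $p\in(0,1)$,*

$$
\Pr[V(\tilde z)>p]\le\Phi(N,d,p).
$$

*Proof.* Draw independent scenarios $\xi_{ij}$ from $\mathbb Q$, for $i\in[N]$ and $j\ge1$. Fix $M$ and let $v=\lceil pM\rceil$. A point $s\in[M]^N$ selects one scenario from each row and gives the optimizer

$$
z_s=\tilde z(\xi_{1s_1},\dots,\xi_{Ns_N}).
$$

Call $s$ *bad* if $z_s$ violates at least $v$ of the first $M$ constraints in every row. We first fix the array and count the bad points.

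*A polynomial for each bad point.* Let $s$ be bad. The convex set $\{z\in Z:z\prec z_s\}$ and the $N$ sets $F(\xi_{is_i})$ have empty intersection. By Helly's theorem, so does a subfamily of at most $d+1$ of them. That subfamily includes the first set, since all the others contain $z_s$. Hence there is $I\subseteq[N]$ with $|I|\le d$ such that, for $t\in[M]^N$,

$$
t_i=s_i\ \text{ for all }i\in I\quad\Longrightarrow\quad z_t\succeq z_s. \tag{3.1}
$$

Let $A_i=[M]$ for $i\in I$, and let $A_i=\{j\in[M]:z_s\in F(\xi_{ij})\}$ for $i\notin I$. Then $s_i\in A_i$ for all $i$, and $|A_i|\le M-v$ for $i\notin I$. Define

$$
q_s(X_1,\dots,X_N)=\prod_{i=1}^N\ \prod_{j\in A_i\setminus\{s_i\}}(X_i-j).
$$

*Linear independence.* Clearly $q_s(s)\ne0$. Suppose that $q_s(t)\ne0$ at a grid point $t\ne s$. For each $i$, either $t_i=s_i$ or $t_i\notin A_i$. Thus $t$ agrees with $s$ on $I$, and $z_t\succeq z_s$ by (3.1). At an index where $t_i\ne s_i$, the set $F(\xi_{it_i})$ contains $z_t$ but not $z_s$. Therefore $z_t\succ z_s$.

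Now take a nontrivial linear combination $\sum_sa_sq_s$ over the bad points. Among the points with $a_t\ne0$, choose $t$ with $z_t$ least. The value of the combination at $t$ is $a_tq_t(t)\ne0$. So the $q_s$ are linearly independent.

*Counting.* The degree of $q_s$ in $X_i$ is $|A_i|-1$. Every monomial of $q_s$ therefore has all exponents in $\{0,\dots,M-1\}$, and at most $d$ of them lie among the $v$ largest values. The number of bad points is at most the number of such monomials, namely

$$
\sum_{k=0}^d\binom Nk v^k(M-v)^{N-k}=M^N\,\Phi(N,d,v/M)\le M^N\,\Phi(N,d,p).
$$

*Averaging.* Permuting entries within rows preserves the law of the array, so all grid points are equally likely to be bad. Hence $\mathbf 1=(1,\dots,1)$ is bad with probability at most $\Phi(N,d,p)$, for every $M$.

Condition on the first column, which determines $z_{\mathbf 1}$. If $V(z_{\mathbf 1})>p$, the strong law of large numbers in each row shows that, almost surely, $\mathbf 1$ is bad for all large $M$. Fatou's lemma gives $\Pr[V(z_{\mathbf 1})>p]\le\Phi(N,d,p)$. ∎

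*Proof of Theorem 3.1.* Take $\mathbb Q=\mathbb P$ and the half-spaces $F(\lambda)=\{z:r_z(\lambda)\ge-\varepsilon\}$. For $z\in Z$, the $\ell_1$ bounds and Assumption 2.1 give $|r_z|_{\mathrm L}\le L_0\le L$.

Suppose that $c_{\tilde z}\notin\mathcal C^{\tilde\varepsilon+\eta}(\pi_{\mathrm E})$. Since $\langle\mu^{\mathrm E},r_{\tilde z}\rangle\le\tilde\varepsilon$, some $\lambda^*$ must satisfy $r_{\tilde z}(\lambda^*)<-\tilde\varepsilon-\eta$. Then $r_{\tilde z}<-\tilde\varepsilon$ on all of $B_{\eta/L}(\lambda^*)$, so $V(\tilde z)>g(\eta/L)$. By Proposition 3.1, this has probability at most $\Phi(N,d,g(\eta/L))\le\delta$. ∎

**Remark 3.1 (A priori form).** The value $\tilde\varepsilon$ is at most the value of the program constrained at every $\lambda\in\Lambda$. Any upper bound on the latter can therefore replace $\tilde\varepsilon$ in Theorem 3.1.

**Remark 3.2 (Different sampling laws).** The proof never exchanges entries of different rows. Row $i$ may thus have its own law $\mathbb Q_i$, with $V(z)$ replaced by $\min_i\mathbb Q_i\{\xi:z\notin F(\xi)\}$. So Theorem 3.1 holds for independent samples with different laws, provided that each law satisfies Assumption 3.1 with the same $g$.

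### 3.2 Sampled dynamics and expert demonstrations

Suppose now that $\mu^{\mathrm E}$, $\nu_0$ and $\mathsf P$ are available only through samples. This is the setting of [8, Theorem 4.2]. As printed, that result contains an unspecified constant, its empirical operator omits the factor $\gamma$, and its proof does not estimate the errors from truncating trajectories or sampling transitions. We therefore prove a version with our own explicit constants.

**Sampling process.** We observe three independent collections of i.i.d. data:

- $m$ expert trajectories $(x_t^j,a_t^j)_{t=0}^H$;
- $n$ initial states $\bar x_j\sim\nu_0$;
- $N$ scenarios $\xi=(\lambda,y_1,\dots,y_k)$, where $\lambda=(x,a)\sim\mathbb P$ and, given $\lambda$, the $y_j$ are independent with law $\mathsf P(\cdot\mid\lambda)$.

Put

$$
\hat\ell(z)=\frac1m\sum_{j=1}^m\sum_{t=0}^H\gamma^tc_z(x^j_t,a^j_t)-\frac1n\sum_{j=1}^nu_z(\bar x_j),
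\qquad
\hat r_z(\xi)=c_z(\lambda)-u_z(x)+\frac\gamma k\sum_{j=1}^ku_z(y_j).
$$

Let $K$ be a fixed nonempty compact convex set of pairs $(\alpha,\beta)$ with $\|\alpha\|_1,\|\beta\|_1\le\theta$. It may encode the integral normalization or the simplex constraints of [8]. Consider the program

$$
\min_{(\alpha,\beta)\in K,\ \varepsilon\ge0}\ \varepsilon
\quad\text{subject to}\quad
\hat\ell(z)\le\varepsilon,\qquad \hat r_z(\xi_i)\ge-\varepsilon\quad\text{for all }i\in[N].
\tag{3.2}
$$

Let $K_c=\max_i\|c_i\|_\infty$ and $K_u=\max_j\|u_j\|_\infty$.

**Theorem 3.2 (Sample-based guarantee).** *Let Assumptions 2.1 and 3.1 hold, and let the optimizer $\tilde z$ of (3.2) satisfy Assumption 3.2 as a function of all the data. Let $\eta,\kappa>0$, $\delta\in(0,1)$ and $L\ge L_0$. Suppose that $N\ge\mathrm N(d,g(\eta/L),\delta/2)$ and*

$$
\frac{\theta K_c\gamma^{H+1}}{1-\gamma}\le\frac\kappa3,
\qquad
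m\ge\frac{18\theta^2K_c^2}{(1-\gamma)^2\kappa^2}\ln\frac{12n_c}\delta,
$$

$$
n\ge\frac{18\theta^2K_u^2}{\kappa^2}\ln\frac{12n_u}\delta,
\qquad
k\ge\frac{2\theta^2K_u^2}{\kappa^2}\ln\frac{12n_uN}\delta .
$$

*Then $c_{\tilde z}\in\mathcal C^{\tilde\varepsilon+\eta+\kappa}(\pi_{\mathrm E})$ with probability at least $1-\delta$.*

*Proof.* By Hoeffding's inequality, an average of $m$ i.i.d. variables in $[-R,R]$ differs from its mean by more than $h$ with probability at most $2e^{-mh^2/(2R^2)}$. Apply this with $h=\kappa/(3\theta)$ to the truncated discounted sums of each $c_i$, and to the initial values of each $u_j$. A union bound, the condition on $H$ and (2.1) show that, outside an event of probability at most $\delta/3$,

$$
|\hat\ell(z)-\langle\mu^{\mathrm E},r_z\rangle|\le\kappa\qquad\text{whenever }(\alpha,\beta)\in K. \tag{3.3}
$$

Call a scenario *accurate* if $\big|\frac1k\sum_ju_i(y_j)-\mathsf Pu_i(\lambda)\big|\le\kappa/\theta$ for every $i$. In that case $|\hat r_z(\xi)-r_z(\lambda)|\le\kappa$ whenever $(\alpha,\beta)\in K$. Given $\lambda$, a scenario is inaccurate with probability at most $\delta/(6N)$, again by Hoeffding's inequality.

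For the analysis, redraw the successors of each inaccurate scenario until it is accurate. This changes the data with probability at most $\delta/6$. The new scenarios are i.i.d. and accurate, and their first components still have law $\mathbb P$. From now on, $\tilde z$ denotes the optimizer for these scenarios.

Condition on trajectories and initial states for which (3.3) holds. We use Proposition 3.1 with

$$
Z=\{z:(\alpha,\beta)\in K,\ \varepsilon\ge0,\ \hat\ell(z)\le\varepsilon\},
\qquad
F(\xi)=\{z:\hat r_z(\xi)\ge-\varepsilon\}.
$$

By (3.3), $\langle\mu^{\mathrm E},r_{\tilde z}\rangle\le\tilde\varepsilon+\kappa$. So if the conclusion fails, then $r_{\tilde z}(\lambda^*)<-\tilde\varepsilon-\eta-\kappa$ for some $\lambda^*$. Every accurate scenario with $\lambda\in B_{\eta/L}(\lambda^*)$ is then violated, and $V(\tilde z)>g(\eta/L)$. This has conditional probability at most $\delta/2$. The total probability of failure is at most $\delta/3+\delta/6+\delta/2=\delta$. ∎
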